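\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rp}{\mathbb{R}_{+}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Sample-Path Proof of Incentive Compatibility for
Deadline Differentiated Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a deadline differentiated market, a supplier with free but random
renewable energy, and with firm energy at a fixed price $c_0$, sells
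delivery guarantees to a continuum of consumers. Bitar and Xu proved that
earliest-deadline-first scheduling with marginal cost prices makes
truth-telling a dominant strategy for any single-deadline consumer whose
average value of energy is greatest at her full demand and is at least $c_0$
there. We give a short, self-contained proof. In expectation, a consumer pays
$c_0$ for each unit due by the \emph{last} renewable shortfall and nothing
for the rest. The theorem then reduces to one inequality on each sample path,
with two cases of one line each. As in the original proof, the scheduling
constraints are understood to bind each individual consumer. The supply may
have any distribution. The same argument identifies exactly which
nondecreasing, saturating utilities admit the result, and it recovers the
optimality of the schedule and the efficiency of the market equilibrium.
\end{abstract}

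\section{Introduction}

Wind and solar generators produce when the weather allows. Many loads, such
as parked electric vehicles, need only that their energy arrive by a certain
time. A supplier who knows these times can wait for free renewable energy and
buy firm energy only when a deadline forces the purchase. The deadlines are
private, however. A discount for patience invites a consumer to claim a late
deadline in the hope of being served early anyway.

\subsection{The Existing Approach to Incentive Compatibility}

The main theorem of Bitar and Xu \cite[Theorem 3]{BX17} says that this gamble
does not pay under earliest-deadline-first (EDF) scheduling and marginal cost
pricing, for consumers who value energy highly enough.

Their proof \cite[Appendix D]{BX17} discards orders placed before the true
deadline $k$ and truncates the remaining bundle. It partitions the sample
space by the \emph{first} renewable shortfall from $k$ onward, bounds the
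expected loss of utility by a double sum, and rearranges that sum. A chain of
inequalities then compares the result with the prices, one deadline at a
time. This comparison takes work because each price is expanded over a
different family of events.

\subsection{A Last-Shortfall Approach}

We work with the \emph{last} shortfall, at a random time $L$. This time does
not depend on $k$, and it describes all the prices at once: the price for
deadline $j$ is $c_0\Prob(j\le L)$, where $c_0$ is the price of firm energy.
A consumer may therefore reason as if orders due by $L$ cost $c_0$ per unit
and later orders were free.

If her true deadline falls after $L$, the truth gets her everything she wants
for nothing. Otherwise the free orders are useless to her, because EDF serves
none of them before $L$. Every useful unit then costs $c_0$, and at that
price she wants her full demand. The truth is thus optimal for each value of
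$L$ separately. No reduction of the bundle and no comparison of probabilities
is needed.

\subsection{Summary of Main Results}

Sections \ref{sec:demand} and \ref{sec:supply} set out the model of
\cite{BX17}. Like the proof there, we apply the scheduling constraints to
each individual consumer; Appendix \ref{app:intra} shows that the theorem
requires this reading. We drop the hypothesis in \cite{BX17} that the supply
has a density and compact support.

\begin{itemize}
\item Theorem \ref{thm:ic} is the incentive compatibility theorem, under the
original hypotheses on utility (Assumption \ref{a:u} and $R\ge c_0$). It
covers every aggregate demand, every feasible intra-class policy, and every
deviation, including orders split over several deadlines.

\item Corollary \ref{cor:exact} gives a necessary and sufficient condition
for incentive compatibility among nondecreasing utilities that saturate at
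the consumer's full demand.

\item Theorem \ref{thm:supply} recovers the optimality of EDF and the
supplier's marginal cost curve. When every consumer meets the hypotheses of
Theorem \ref{thm:ic}, Corollary \ref{cor:eff} recovers the efficient market
equilibrium.
\end{itemize}

Proofs are collected in the appendices. The whole proof of the main theorem
consists of Eq.~\eqref{eq:bill} and Appendices \ref{app:lemma} and
\ref{app:ic}. No result from the literature is assumed.

\subsection{Related Work}

Deadline differentiated contracts were introduced by Bitar and Low
\cite{BL12}. Bitar and Xu obtained a truth-telling Nash equilibrium in
\cite{BX13} and dominant strategies in \cite{BX17}. We know of no other proof
of the latter result. Besides the model and the theorems being reproved, two
of our ingredients come from \cite{BX17}. The accounting identity in Lemma
\ref{lem:edf} appears in its Appendix B, with the induction left to the
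reader. The reading of a price as the probability of a later shortfall
appears after its Theorem 2. Our contribution is to express the whole bill
through one random time and to compare payoffs path by path.

The tools are classical. The residual process is a recursion of Lindley's
type \cite{L52}, and cutting such a process at its last zero is a standard
device in queueing theory; compare \cite{L62}. Sample-path optimality of EDF
is known for queues with reneging \cite[Theorem 5.1]{KLRS11}. Our welfare
bound is a weak duality argument. Nayyar et al.\ \cite{NNPV14} use
multipliers on cumulative supply constraints in a similar way, to price
duration-differentiated services when the supply is known.

\section{Model of Demand}\label{sec:demand}

Energy is delivered in periods $t=0,\dots,N-1$. Delivery \emph{by deadline}
$j\in\{1,\dots,N\}$ means delivery in periods $t<j$. Consumers are indexed by
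$i\in[0,1]$, with Lebesgue measure. Each has one of finitely many
\emph{types} $(k,R,q)$, made up of a deadline, a value per unit, and a full
demand. Her utility is $U(y)$, where $y$ is the energy she receives by
deadline $k$ and $U$ is determined by her type.

\begin{assumption}\label{a:u}
The function $U:\Rp\to\Rp$ is nondecreasing, with $U(y)\le Ry$ for $y\le q$
and $U(y)=Rq$ for $y\ge q$.
\end{assumption}

A consumer's \emph{action} is a bundle $\ba\in\Rp^N$, which orders $a_j$
units for deadline $j$. Its total may not exceed the largest full demand
among the types. The \emph{truth-telling} action is $q\be_k$, which orders
$q$ units for deadline $k$ and nothing else. The \emph{aggregate demand}
$\bx$ is the integral of all actions, so no single consumer can change it.

Capital letters denote partial sums, as in $A_j=a_1+\dots+a_j$ and
$X_j=x_1+\dots+x_j$. Empty sums are zero, $y^+=\max\{y,0\}$, and all maps are
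taken to be measurable.

\subsection{Consumer Surplus}

Fix a consumer. Let $\omega_j=\omega_j(\bx,\ba)\ge0$ be the random amount of
energy she has received by deadline $j$, which is nondecreasing in $j$. At
unit prices $\bzeta(\bx)\in\Rp^N$, her expected surplus is
\begin{equation}\label{eq:V}
V(\ba,\bx)=\E\{U(\omega_k)\}-\bzeta(\bx)^\top\ba .
\end{equation}

\section{Model of Supply}\label{sec:supply}

In period $t$ the supplier receives $s_t\ge0$ units of intermittent energy at
no cost. The vector $\bs=(s_0,\dots,s_{N-1})$ has an arbitrary distribution,
and we write $S_j=s_0+\dots+s_{j-1}$. Any amount of firm energy can be bought
at the unit price $c_0>0$.

\subsection{Feasible Scheduling Policies}

The orders for deadline $j$ form \emph{class} $j$.

\subsubsection{Inter-Class Policies}
An inter-class policy gives class $j$ the amounts $u_t^j\ge0$ of intermittent
energy and $v_t^j\ge0$ of firm energy in period $t$. It is feasible for $\bx$
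if $\sum_j u_t^j\le s_t$ in every period, and each class $j$ receives $x_j$
by its deadline and nothing afterward.

The \emph{EDF policy} offers $s_t$ to the classes in order of deadline. It
buys firm energy only for a class in its final period. Let $z_t^j$ be the
unmet demand of class $j$ at the start of period $t$, and let $r_t^j$ be what
remains of $s_t$ after classes $1,\dots,j$ have drawn on it. Starting from
$z_0^j=x_j$ and $r_t^0=s_t$, EDF sets
\begin{equation}\label{eq:edf}
\begin{aligned}
u_t^j&=\min\{z_t^j,r_t^{j-1}\}, & r_t^j&=r_t^{j-1}-u_t^j,\\
v_t^j&=(z_t^j-u_t^j)\ind{t=j-1}, & z_{t+1}^j&=z_t^j-u_t^j-v_t^j .
\end{aligned}
\end{equation}

\subsubsection{Intra-Class Policies}
An intra-class policy divides the energy that EDF gives each class among the
orders in that class. The division may depend on the consumer's identity, her
action, the aggregate demand, and the supply. We call the policy
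\emph{feasible} if the following hold almost surely, for every consumer and
all $\ba$, $\bx$, and $j$.
\begin{itemize}
\item[(F1)] Orders are honored: $A_j\le\omega_j\le A_N$.
\item[(F2)] If classes $1,\dots,j$ take all the supply of the periods $t<j$,
then by deadline $j$ a consumer receives no more than she ordered in those
classes: $\omega_j\le A_j$.
\end{itemize}
Appendix \ref{app:intra} relates these conditions to the formulation in
\cite{BX17}.

\subsection{The Residual Process}

Following \cite{BX17}, put $\xi_0=0$ and
\begin{equation}\label{eq:xi}
\xi_j=\xi_{j-1}^+ + s_{j-1}-x_j,\qquad j=1,\dots,N.
\end{equation}
Under EDF, let $\delta_j=\sum_{t<j}r_t^j$ be the intermittent energy that
classes $1,\dots,j$ leave over by deadline $j$. Let $f_j=v_{j-1}^j$ be the
firm energy bought for class $j$.

\begin{lemma}\label{lem:edf}
On every sample path, $\delta_j=\xi_j^+$ and $f_j=(-\xi_j)^+$ for
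$j=1,\dots,N$.
\end{lemma}

We call $j$ a \emph{shortfall} if $\xi_j\le0$. The \emph{last shortfall} is
\[
L=\max\{\,j\in\{0,\dots,N\}:\xi_j\le0\,\}.
\]
It exists because $\xi_0=0$, and it depends only on $\bx$ and $\bs$.

\subsection{Marginal Cost Pricing}

The pricing scheme of \cite{BX17} is
\[
\zeta_j(\bx)=c_0\sum_{t=j}^N
\Prob(\xi_j>0,\dots,\xi_{t-1}>0,\ \xi_t\le0),
\]
where the term $t=j$ is $\Prob(\xi_j\le0)$. The events in this sum are
disjoint, and their union is $\{j\le L\}$. Hence, for every bundle $\ba$,
\begin{equation}\label{eq:bill}
\zeta_j(\bx)=c_0\Prob(j\le L),\qquad
\bzeta(\bx)^\top\ba=c_0\E\{A_L\}.
\end{equation}

The supplier's \emph{expected profit} is revenue less the expected cost of
firm energy. The next result corresponds to \cite[Theorems 1 and 2]{BX17}. It
explains the choice of schedule and prices, but the proof of incentive
compatibility does not use it.

\begin{theorem}[Optimal supply]\label{thm:supply}
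Let $\bx\in\Rp^N$. At the fixed prices $\bzeta(\bx)$, selling $\bx$ and
scheduling by EDF maximizes expected profit over all bundles and all
inter-class policies feasible for them. In particular, EDF minimizes the
expected cost of serving $\bx$.
\end{theorem}

\begin{remark}
Let $C(\bx)$ be this minimum cost. Applying Theorem \ref{thm:supply} at $\bx$
and at $\bx'$ gives
\[
\bzeta(\bx)^\top(\bx'-\bx)\le C(\bx')-C(\bx)\le\bzeta(\bx')^\top(\bx'-\bx).
\]
So $C$ is convex, with subgradient $\bzeta$. If $\bs$ has a density, then
$\xi_1,\dots,\xi_N$ are almost surely nonzero, since $\xi_j$ is $s_{j-1}$
plus a function of earlier supply. Then $L$ is almost surely locally constant
at any given $\bx$, so $\bzeta$ is continuous by bounded convergence. In that
case the display gives $\bzeta=\nabla C$.
\end{remark}

\section{Incentive Compatibility and Efficiency}

The \emph{EDF mechanism} consists of the EDF policy, any feasible intra-class
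policy, and the pricing scheme $\bzeta$.

\subsection{Incentive Compatibility}

\begin{definition}[Incentive compatibility]\label{def:ic}
The mechanism is \emph{incentive compatible} for a consumer with deadline $k$
and full demand $q$ if truth-telling is a dominant strategy for her, that is,
if $V(q\be_k,\bx)\ge V(\ba,\bx)$ for every action $\ba$ and every
$\bx\in\Rp^N$.
\end{definition}

\begin{theorem}[Incentive compatibility]\label{thm:ic}
For any supply distribution, the EDF mechanism is incentive compatible for
every consumer who satisfies Assumption \ref{a:u} with $R\ge c_0$.
\end{theorem}

This is \cite[Theorem 3]{BX17} without its hypothesis on the distribution.
The proof uses only that $q$ is a best quantity to buy at each of the two
unit prices $0$ and $c_0$. That property is also necessary.

\begin{corollary}[Admissible utilities]\label{cor:exact}
In place of Assumption \ref{a:u}, suppose only that $U:\Rp\to\Rp$ is
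nondecreasing and is constant on $[q,\infty)$. For any supply distribution,
the EDF mechanism is incentive compatible for this consumer if and only if
\begin{equation}\label{eq:exact}
U(q)-U(y)\ge c_0(q-y)\quad\text{for all }y\in[0,q].
\end{equation}
\end{corollary}

\begin{remark}
It is observed in \cite[Remark 3]{BX17} that the theorem can fail for concave
utilities. By Corollary \ref{cor:exact}, a concave utility that saturates at
$q>0$ is admissible exactly when its left derivative at $q$ is at least
$c_0$.
\end{remark}

\subsection{Market Equilibrium and Efficiency}

\begin{definition}[Market equilibrium]\label{def:eq}
A pair $(\bx,\bp)$ is a \emph{market equilibrium} of the EDF mechanism if
(i) truth-telling is dominant for all consumers and aggregates to $\bx$, and
(ii) $\bp=\bzeta(\bx)$, and selling $\bx$ under EDF maximizes expected profit
at the fixed prices $\bp$.
\end{definition}

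\emph{Social welfare} is total utility less the cost of firm energy. Let
$\bx^*$ be the aggregate of the truth-telling actions. The following is a
sample-path form of \cite[Corollary 1]{BX17}.

\begin{corollary}[Efficiency]\label{cor:eff}
Suppose that every type satisfies Assumption \ref{a:u} with $R\ge c_0$. Then
$(\bx^*,\bzeta(\bx^*))$ is the unique market equilibrium of the EDF
mechanism. It maximizes social welfare on almost every sample path, even
among allocations chosen with advance knowledge of the types and the supply.
\end{corollary}

\section{Conclusion}

Marginal cost prices are the average of a random tariff with two levels:
$c_0$ up to the last shortfall, and zero afterward. EDF delivers nothing from
the free side of that time to the costly side. A consumer who wants her full
demand at both levels therefore has no reason to misreport. The argument
relies on a constant firm price, a common arrival time, and the absence of
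limits on charging rates. It would be useful to learn which of these can be
relaxed by allowing a tariff with more levels.

\appendices

\section{Intra-Class Scheduling Policies}\label{app:intra}

This appendix concerns the reading of the model and is not used in the
proofs. Condition (F1) is Eq.~(4) of \cite{BX17}. Condition (F2) is the
individual form of the requirement in \cite[Appendix A]{BX17} that the
deliveries within a class integrate to that class's allocation. Indeed,
suppose that classes $1,\dots,j$ take all the supply of the periods $t<j$.
EDF then delivers exactly $X_j$ in those periods. So $\omega_j-A_j$ is
nonnegative and integrates to zero over the population, which gives (F2) for
almost every consumer.

A statement about every consumer needs the constraint to bind every consumer.
For example, let $N=2$ and $\bx=(1,1)$, with $\bs$ uniform on
$[0,1]\times[2,3]$. The prices are $(c_0,0)$. Handing one favored consumer
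her whole order in period $0$ respects (F1) and changes no integral. If her
deadline is $1$, she gains by reporting $2$.

The proof in \cite[Appendix D]{BX17} excludes such exceptions as well. It
takes as given that the deviating consumer has $\omega_k\le A_t$, where $t$
is the first shortfall from $k$ onward. We use (F2) only to obtain
$\omega_k\le A_L$ when $k\le L$. This is a weaker bound, since $t\le L$.

Feasible policies exist. If $x_j>0$, give an order $a_j$ the fraction
$a_j/x_j$ of each allocation to class $j$. If $x_j=0$, fill the order in
period $j-1$.

\section{Proof of Lemma \ref{lem:edf}}\label{app:lemma}

We use induction on $j$, starting from $\delta_0=0=\xi_0^+$. Classes
$1,\dots,j-1$ are complete before period $j-1$, so $r_{j-1}^{j-1}=s_{j-1}$.
Class $j$ receives $x_j-f_j$ units of intermittent energy. Summing
$r_t^j=r_t^{j-1}-u_t^j$ over $t<j$ therefore gives
\begin{equation}\label{eq:balance}
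\delta_j-f_j=\delta_{j-1}+s_{j-1}-x_j=\xi_j ,
\end{equation}
where the last equality uses the induction hypothesis. If $\delta_j>0$, then
$r_t^j>0$ for some $t<j$. By \eqref{eq:edf}, $u_t^j=z_t^j$, so class $j$ is
completed without firm energy and $f_j=0$. Thus $\delta_j$ and $f_j$ are
nonnegative, at most one of them is positive, and their difference is
$\xi_j$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:supply}}\label{app:supply}

Let $L$ be the last shortfall for $\bx$. A policy feasible for a bundle
$\bx'$ delivers at least $X'_L$ in the periods $t<L$. Its total firm purchase
$F$ therefore satisfies $F\ge X'_L-S_L$. By \eqref{eq:bill}, its expected
profit is
\[
c_0\E\{X'_L-F\}\le c_0\E\{S_L\}.
\]
For EDF at $\bx$, Lemma \ref{lem:edf} gives $\delta_L=0$ and $f_j=0$ for
$j>L$. Summing \eqref{eq:balance} over $1\le j\le L$ shows that its firm
purchase is
\begin{equation}\label{eq:F}
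F^*=X_L-S_L .
\end{equation}
So EDF at $\bx$ attains the bound, which is finite because $S_L\le X_N$.
Taking $\bx'=\bx$ gives the last claim. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:ic}}\label{app:ic}

Since $U(y)\le R\min\{y,q\}$, $U(q)=Rq$, and $R\ge c_0$, every $y\ge0$
satisfies
\begin{equation}\label{eq:two}
U(y)\le U(q),\qquad U(y)-c_0y\le U(q)-c_0q .
\end{equation}
Fix $\bx$ and any action $\ba$. We claim that, almost surely,
\begin{equation}\label{eq:path}
U(\omega_k)-c_0A_L\ \le\ U(q)-c_0q\,\ind{k\le L}.
\end{equation}
\begin{itemize}
\item If $k>L$, use $A_L\ge0$ and the first inequality in \eqref{eq:two}.
\item If $k\le L$, then $\delta_L=0$ by Lemma \ref{lem:edf}, so (F2) gives
$\omega_k\le\omega_L\le A_L$. Use the second inequality in \eqref{eq:two}
with $y=\omega_k$.
\end{itemize}
Taking expectations in \eqref{eq:path} and using \eqref{eq:bill}, we get
\[
V(\ba,\bx)\le U(q)-q\,\zeta_k(\bx)=V(q\be_k,\bx),
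\]
because truth-telling yields $\omega_k=q$ by (F1). \hfill$\blacksquare$

\section{Proof of Corollary \ref{cor:exact}}

For the utilities considered, \eqref{eq:exact} implies \eqref{eq:two}, which
is the only property of $U$ used in Appendix \ref{app:ic}.

Conversely, let $y\in[0,q]$. By (F1), the action $y\be_k$ yields
$\omega_k=y$. Incentive compatibility thus gives
$U(q)-U(y)\ge\zeta_k(\bx)(q-y)$ for all $\bx\in\Rp^N$. Induction in
\eqref{eq:xi} shows that $\xi_k\le S_k-x_k$, and so
$\zeta_k(\bx)\ge c_0\Prob(S_k\le x_k)$. Letting $x_k\to\infty$, as Definition
\ref{def:ic} permits, gives \eqref{eq:exact}. \hfill$\blacksquare$

\section{Proof of Corollary \ref{cor:eff}}

By Theorems \ref{thm:supply} and \ref{thm:ic}, the pair
$(\bx^*,\bzeta(\bx^*))$ is a market equilibrium. It is the only one, because
condition (i) of Definition \ref{def:eq} determines $\bx$ and condition (ii)
then determines $\bp$.

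Fix $\bs$, and let $L$ be the last shortfall for $\bx^*$. Consider any
allocation that buys $F$ units of firm energy and gives consumer $i$ the
amount $y_i$ by her true deadline $k_i$. Conservation of energy over the
periods $t<L$ requires $\int y_i\ind{k_i\le L}\,di\le S_L+F$. Using this,
then \eqref{eq:two}, and then \eqref{eq:F}, we obtain
\begin{align*}
&\int U_i(y_i)\,di-c_0F\\
&\quad\le c_0S_L+\int\bigl(U_i(y_i)-c_0y_i\ind{k_i\le L}\bigr)\,di\\
&\quad\le c_0S_L+\int U_i(q_i)\,di-c_0X_L^*\\
&\quad=\int U_i(q_i)\,di-c_0F^* .
\end{align*}
The last expression is the welfare at the equilibrium. \hfill$\blacksquare$

\end{document}
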